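\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\A}{\mathsf{A}}
\newcommand{\f}{\mathsf{f}}
\newcommand{\un}{\mathsf{u}}
\newcommand{\HP}{\mathrm{P}}
\newcommand{\cP}{\mathrm{cP}}
\newcommand{\ICK}{\mathrm{ICK}}
\newcommand{\ICKT}{\mathrm{ICKT}}
\newcommand{\ICKfour}{\mathrm{ICKS4}}
\newcommand{\ICKfive}{\mathrm{ICKS5}}
\newcommand{\CR}{\mathsf{CR}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\seq}{\Rightarrow}
\newcommand{\rl}[3]{\dfrac{#2}{#3}\;#1}

\title{A Short Proof of Completeness for\\ Intuitionistic Common Knowledge}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
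\maketitle

\begin{abstract}
\noindent We consider intuitionistic common knowledge logic, for a fixed finite set of agents, over epistemic, reflexive, S4 and S5 frames. Zenger showed that each of these four logics has a sound and complete axiomatization, a sound and complete analytic cyclic calculus, the finite model property and an exponential-time decision procedure. We prove these results, for the same proof systems, from two constructions: a translation of cyclic proofs into Hilbert-style derivations, and an elimination procedure on sequents which returns a cyclic proof or a finite countermodel. No games, determinacy theorems or infinite proofs are needed. Using a classical lower bound, we also obtain \textsc{ExpTime}-completeness over reflexive, S4 and S5 frames when there are at least two agents.
\end{abstract}

\section{Introduction}

A fact is common knowledge if it holds and remains true under every finite iteration of `everybody knows'. J\"ager and Marti~\cite{JM} added this operator to an intuitionistic logic of knowledge, and Marti~\cite{Marti} axiomatized the result over all epistemic frames and over reflexive frames. A cyclic calculus for the unimodal case is due to Afshari, Grotenhuis, Leigh and Zenger~\cite{AGLZ}. Zenger~\cite{Z} then treated epistemic, reflexive, S4 and S5 frames together (see also~\cite[Chapter~4]{Zthesis}). His results combine into the following statement, which we call the main theorem.

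\begin{quote}\itshape
Fix a finite set of agents and one of the four classes of frames. Then validity, validity over finite frames, derivability in the axiomatization, provability in the cyclic calculus and the existence of a uniform analytic cyclic proof all coincide, and they are decidable in exponential time.
\end{quote}

The proof in~\cite{Z} has five parts. The axiomatizations are shown complete with canonical models of prime theories. The cyclic calculi are shown sound with a measure on invalid sequents. Three of them are shown complete by way of non-wellfounded proofs, an infinite game and Borel determinacy. The S5 calculus needs a further canonical model, following Rooduijn and Zenger~\cite{RZ}. Uniform proofs and the time bound come from a second game, memoryless determinacy and an algorithm for parity games.

We replace these five parts by two, each of which covers all four logics. First, we translate cyclic proofs into the axiomatization (Proposition~\ref{p:translation}). This proves the cyclic calculi sound and transfers their completeness to the axiomatizations. The induction formula is read off at the premises of modal rules only. There the side formulae on the right are absent or satisfy excluded middle, which is why the translation works intuitionistically. Second, we eliminate provable sequents from a finite set of candidates. The procedure runs on the annotated sequents of the calculus itself, so its record of deletions already describes a uniform cyclic proof (Proposition~\ref{p:deleted}), without any admissibility lemma for weakening or cut. The remaining sequents form a countermodel (Lemma~\ref{l:truth}), and the time bound is obtained by counting sequents.

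Both constructions have classical ancestors. Elimination is due to Pratt~\cite{Pratt}, and disjunctions of state descriptions serve as induction formulae in Kozen and Parikh~\cite{KP}. Closest to our overall plan are Doczkal and Smolka~\cite{DS}, who obtain Hilbert completeness for classical modal logic with transitive closure by translating the Gentzen derivations found by a decision procedure, and Doczkal and Bard~\cite{DB}, who translate runs of an elimination procedure. Translations of cyclic into inductive proofs in other settings appear in~\cite{ALM,GO}. The idea of a focus goes back to Lange and Stirling~\cite{LS}, and countermodels built from maximal unprovable sequents or hypersequents are used for cyclic calculi in~\cite{Rooduijn,RZ}. The definitions of the logics and calculi, and the accessibility relations of our model, are taken from~\cite{Z}. None of the results of these papers is assumed.
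\smallskip

\noindent\textbf{Layout.} Sections~\ref{s:logic} and~\ref{s:axioms} recall the logics and their axiomatizations. Section~\ref{s:cyclic} contains the two constructions and derives the equivalences of the main theorem. Section~\ref{s:search} gives the time bound and discusses lower bounds, for which we cite a theorem of Halpern and Moses. Section~\ref{s:conclusion} concludes.

\section{Intuitionistic Common Knowledge Logic}\label{s:logic}

In this section we fix the language and the four classes of models.

\subsection{Syntax}

Let $\A$ be a fixed finite, non-empty set of agents. Formulae are given by
\[
\varphi ::= \bot \mid p \mid \varphi\wedge\varphi \mid \varphi\vee\varphi \mid \varphi\to\varphi \mid K_a\varphi \mid C\varphi ,
\]
where $p$ is an atom and $a\in\A$. We abbreviate $\neg\varphi:=\varphi\to\bot$, $\top:=\neg\bot$ and $E\varphi:=\bigwedge_{a\in\A}K_a\varphi$. The empty conjunction is $\top$ and the empty disjunction is $\bot$.

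\begin{definition}
A set $\Phi$ of formulae is \emph{closed} if it is closed under subformulae and $C\varphi\in\Phi$ implies $K_aC\varphi\in\Phi$ for all $a$. When working over S5 we also require that $K_a\varphi\in\Phi$ implies $\neg K_a\varphi\in\Phi$.
\end{definition}

The \emph{closure} of a finite set of formulae is its least closed superset. Its cardinality is linear in the total length of the given formulae.

\subsection{Semantics}

\begin{definition}
An \emph{epistemic model} is a tuple $\M=(W,\le,(R_a)_{a\in\A},V)$, where $(W,\le)$ is a non-empty poset, $V$ is a monotone map from worlds to sets of atoms, and each $R_a\subseteq W\times W$ is \emph{triangle confluent}: $w\le v\mathrel{R_a}u$ implies $w\mathrel{R_a}u$. Let $R^*$ be the reflexive transitive closure of $\bigcup_aR_a$. Atoms, $\bot$, $\wedge$ and $\vee$ are evaluated at each world as usual, and
\[
\begin{array}{lcl}
w\models\varphi\to\psi &\text{iff}& \text{every } v\ge w \text{ with } v\models\varphi \text{ has } v\models\psi,\\
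w\models K_a\varphi &\text{iff}& v\models\varphi \text{ for all } v\in R_a(w),\\
w\models C\varphi &\text{iff}& v\models\varphi \text{ for all } v\in R^*(w).
\end{array}
\]
\end{definition}

Throughout, $\HP$ is one of $\ICK$, $\ICKT$, $\ICKfour$, $\ICKfive$. A \emph{$\HP$-model} is an epistemic model whose relations $R_a$ are, respectively, arbitrary, reflexive, preorders or equivalence relations. A formula is \emph{$\HP$-valid} if it is true at every world of every $\HP$-model.

\begin{lemma}[Monotonicity]\label{l:mono}
If $w\le v$ and $w\models\varphi$, then $v\models\varphi$. Moreover, in an $\ICKfive$-model, $w\models\neg K_a\varphi$ iff $w\not\models K_a\varphi$.
\end{lemma}
\begin{proof}
If $w\le v$, then $R_a(v)\subseteq R_a(w)$ and hence $R^*(v)\subseteq\{v\}\cup R^*(w)$. The first claim follows by induction on $\varphi$. Over S5, $w\le v\mathrel{R_a}v$ gives $w\mathrel{R_a}v$, so $R_a(v)=R_a(w)$. This yields the second claim.
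\end{proof}

\section{Axiomatizations}\label{s:axioms}

We recall the axiomatizations of~\cite{Z} and check their soundness. Their completeness will be a by-product of Section~\ref{s:cyclic}.

\begin{definition}
The axioms of $\ICK$ are the substitution instances of intuitionistic tautologies and
\[
K_a(\varphi\to\psi)\to(K_a\varphi\to K_a\psi),\qquad\quad
\mathsf{Fix}\colon\ C\varphi\leftrightarrow(\varphi\wedge EC\varphi).
\]
Its rules are modus ponens and
\[
\rl{\mathsf{Nec}}{\varphi}{K_a\varphi}\qquad
\rl{\mathsf{Mon}}{\varphi\to\psi}{C\varphi\to C\psi}\qquad
\rl{\mathsf{Ind}}{\varphi\to E\varphi}{\varphi\to C\varphi}
\]
The system $\ICKT$ adds $K_a\varphi\to\varphi$. The system $\ICKfour$ further adds $K_a\varphi\to K_aK_a\varphi$, and $\ICKfive$ further adds $\neg K_a\varphi\to K_a\neg K_a\varphi$ and $(K_a\varphi\to\psi)\to(\neg K_a\varphi\vee\psi)$. We write $\vdash\varphi$, and call $\varphi$ \emph{derivable}, if $\varphi$ is a theorem of $\HP$.
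\end{definition}

Putting $\psi=K_a\varphi$ in the last axiom shows that $\ICKfive$ derives
\begin{equation}\label{e:lem}
K_a\varphi\vee\neg K_a\varphi .
\end{equation}

\begin{lemma}\label{l:hsound}
Every derivable formula is $\HP$-valid.
\end{lemma}
\begin{proof}
Truth sets are upward closed by Lemma~\ref{l:mono}, so intuitionistic tautologies are valid. If $w\models K_a(\varphi\to\psi)$ and $w\le v\models K_a\varphi$, then both formulae hold at $v$, whence $v\models K_a\psi$. An implication is true throughout a model iff the truth set of its antecedent is included in that of its consequent. With this, the rules and the remaining axioms are checked as in classical logic, using the second part of Lemma~\ref{l:mono} for the two S5 axioms. In particular, the premise of $\mathsf{Ind}$ says that the truth set of $\varphi$ is closed under every $R_a$, so it is closed under $R^*$.
\end{proof}

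\section{Cyclic Proof Systems}\label{s:cyclic}

After recalling the cyclic calculi, we translate their proofs into the axiomatizations. We then present the elimination procedure and conclude that all our notions of provability and validity agree.

\subsection{Basic Definitions}

A formula may be annotated as \emph{unfocused}, $\varphi^\un$, or \emph{in focus}, $\varphi^\f$. We identify $\varphi$ with $\varphi^\un$, so that $\varphi\in\Delta$ always refers to an unfocused occurrence.

\begin{definition}
A \emph{sequent} $\sigma=(\Gamma_\sigma\seq\Delta_\sigma)$ is a pair of finite sets of annotated formulae with at most one formula in focus. That formula, the \emph{focus}, must be in $\Delta_\sigma$ and have the form $C\varphi$ or $K_aC\varphi$. A sequent is \emph{focused} if it has a focus. Its interpretation $\sigma^I$ is $\bigwedge\Gamma_\sigma\to\bigvee\Delta_\sigma$ with annotations erased, and $\sigma$ is called true, valid or derivable if $\sigma^I$ is. A \emph{$\Phi$-sequent} is one whose formulae all belong to $\Phi$.
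\end{definition}

\begin{table}[t]
\centering\small
\[
\begin{array}{c@{\qquad}c}
\rl{\mathsf{id}}{}{\Gamma,\varphi\seq\varphi^x,\Delta} &
\rl{\bot}{}{\Gamma,\bot\seq\Delta}\\[3ex]
\rl{{\wedge}\mathsf{L}}{\Gamma,\varphi,\psi\seq\Delta}{\Gamma,\varphi\wedge\psi\seq\Delta} &
\rl{{\wedge}\mathsf{R}}{\Gamma\seq\varphi,\Delta\quad\Gamma\seq\psi,\Delta}{\Gamma\seq\varphi\wedge\psi,\Delta}\\[3ex]
\rl{{\vee}\mathsf{L}}{\Gamma,\varphi\seq\Delta\quad\Gamma,\psi\seq\Delta}{\Gamma,\varphi\vee\psi\seq\Delta} &
\rl{{\vee}\mathsf{R}}{\Gamma\seq\varphi,\psi,\Delta}{\Gamma\seq\varphi\vee\psi,\Delta}\\[3ex]
\rl{{\to}\mathsf{L}}{\Gamma\seq\varphi,\Delta\quad\Gamma,\psi\seq\Delta}{\Gamma,\varphi\to\psi\seq\Delta} &
\rl{{\to}\mathsf{R}}{\Gamma,\varphi\seq\psi}{\Gamma\seq\varphi\to\psi,\Delta}\\[3ex]
\rl{\un}{\Gamma\seq\varphi,\Delta}{\Gamma\seq\varphi^\f,\Delta} &
\rl{\f}{\Gamma\seq\varphi^\f,\Delta}{\Gamma\seq\varphi,\Delta}\\[3ex]
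\rl{\mathsf{CL}}{\Gamma,\varphi,\{K_aC\varphi\}_{a\in\A}\seq\Delta}{\Gamma,C\varphi\seq\Delta} &
\rl{\CR}{\Gamma\seq\varphi,\Delta\quad\{\Gamma\seq (K_aC\varphi)^x,\Delta\}_{a\in\A}}{\Gamma\seq (C\varphi)^x,\Delta}\\[3ex]
\hline\\[-1ex]
\rl{\mathsf{K}_a}{\Gamma\seq\varphi^x}{\Pi,K_a\Gamma\seq (K_a\varphi)^x,\Sigma} &
\rl{\mathsf{T}_a}{\Gamma,\varphi\seq\Delta}{\Gamma,K_a\varphi\seq\Delta}\\[3ex]
\rl{\mathsf{S4}_a}{K_a\Gamma\seq\varphi^x}{\Pi,K_a\Gamma\seq (K_a\varphi)^x,\Sigma} &
\rl{\mathsf{S5}_a}{K_a\Gamma\seq\varphi^x,K_a\Delta}{\Pi,K_a\Gamma\seq (K_a\varphi)^x,K_a\Delta,\Sigma}\\[3ex]
\rl{\mathsf{K}_a{\to}}{\Gamma,K_a\varphi\seq\psi,\Delta}{\Gamma\seq K_a\varphi\to\psi,\Delta} &
\rl{\mathsf{cut}}{\Gamma,\varphi\seq\Delta\quad\Gamma\seq\varphi,\Delta}{\Gamma\seq\Delta}
\end{array}
\]
\caption{The rules of~\cite{Z}. Here $x\in\{\un,\f\}$, and $K_a\Gamma$ results from prefixing $K_a$ to each member of $\Gamma$.}
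\label{t:rules}
\end{table}

The calculus $\cP$ has the rules above the line in Table~\ref{t:rules}, together with the following, for all $a\in\A$:
\[
\mathrm{cICK}\colon \mathsf{K}_a;\qquad
\mathrm{cICKT}\colon \mathsf{K}_a,\mathsf{T}_a;\qquad
\mathrm{cICKS4}\colon \mathsf{S4}_a,\mathsf{T}_a;\qquad
\mathrm{cICKS5}\colon \mathsf{S5}_a,\mathsf{T}_a,\mathsf{K}_a{\to},\mathsf{cut}.
\]
We call $\mathsf{K}_a$, $\mathsf{S4}_a$ and $\mathsf{S5}_a$ the \emph{modal rules}. An instance of $\CR$ or of a modal rule is \emph{focused} if $x=\f$. Axioms count as instances without premises. As in~\cite{Z}, contexts are sets and may contain the principal formula, which is then kept in the premises. A formula may occur in a sequent with both annotations.

\begin{definition}
A \emph{cyclic proof} is a finite tree built from rule instances of $\cP$ in which each leaf is an axiom or a \emph{bud}. A bud has a \emph{companion}, that is, a proper ancestor carrying the same sequent, such that the path from companion to bud consists of focused sequents and passes through a focused instance of $\CR$. The proof is \emph{uniform} if any two nodes that carry the same sequent and are not buds are conclusions of the same rule instance.
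\end{definition}

\subsection{Soundness}

We first deal with single rule instances and then with cycles.

\begin{lemma}\label{l:local}
If the premises of a rule instance of $\cP$ are derivable in $\HP$, then so is its conclusion.
\end{lemma}
\begin{proof}
The non-modal rules need only intuitionistic reasoning, together with $\mathsf{Fix}$ for $\mathsf{CL}$ and $\CR$, the axiom $K_a\varphi\to\varphi$ for $\mathsf{T}_a$, and a case distinction by~\eqref{e:lem} for $\mathsf{K}_a{\to}$. By $\mathsf{Nec}$ and distribution, $\vdash\bigwedge\Theta\to\varphi$ implies $\vdash\bigwedge K_a\Theta\to K_a\varphi$. This settles $\mathsf{K}_a$. For $\mathsf{S4}_a$ let $\Theta=K_a\Gamma$, and for $\mathsf{S5}_a$ add to $\Theta$ the negations of the formulae in $K_a\Delta$. The premise gives $\vdash\bigwedge\Theta\to\varphi$, and the axioms give $\vdash\theta\to K_a\theta$ for each $\theta\in\Theta$. Hence $\vdash\bigwedge\Theta\to K_a\varphi$. In the S5 case, \eqref{e:lem} moves $K_a\Delta$ back to the right.
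\end{proof}

\begin{proposition}\label{p:translation}
Every sequent with a cyclic proof in $\cP$ is derivable in $\HP$.
\end{proposition}
\begin{proof}
We use induction on the size of the proof. No path from a companion to its bud contains an unfocused sequent. So the subtrees rooted at an unfocused node and at its children are themselves cyclic proofs. If the root is unfocused, we conclude by the induction hypothesis and Lemma~\ref{l:local}.

Suppose the root has focus $C\varphi$ or $K_aC\varphi$. Let $N$ be the set of nodes whose path from the root consists of focused sequents. An unfocused child of a node of $N$ is derivable by the induction hypothesis. Along an edge within $N$ the focus can change in two ways only: from $C\varphi$ to some $K_aC\varphi$ by a focused $\CR$, or from $K_aC\varphi$ to $C\varphi$ by a focused modal rule. Call edges of the second kind \emph{modal}. Between a companion and its bud the focus changes and returns to its initial value, so every such path in $N$ contains a modal edge.

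Let $\Gamma_i\seq(C\varphi)^\f,\Delta_i$, for $i<k$, be the sequents at the upper ends of the modal edges in $N$, and put
\[
\iota:=C\varphi\vee\bigvee_{i<k}\Bigl(\bigwedge\Gamma_i\wedge\neg\bigvee\Delta_i\Bigr).
\]
Each $\Delta_i$ is empty, except over S5, where its members satisfy~\eqref{e:lem}. Therefore
\begin{equation}\label{e:inv}
\Gamma_i\seq\iota,\Delta_i\quad\text{is derivable for all } i<k.
\end{equation}
Define $(C\varphi)^\circ:=\varphi\wedge E\iota$ and $(K_aC\varphi)^\circ:=K_a\iota$. From $\vdash C\varphi\to\iota$ and $\mathsf{Fix}$ we get $\vdash\chi\to\chi^\circ$ for each focus $\chi$ in $N$. For $v\in N$, let $v^\circ$ be the sequent at $v$ with its focus $\chi^\f$ replaced by the unfocused formula $\chi^\circ$.

We claim that every $v^\circ$ is derivable. We argue by induction on the number of modal edges between the root and $v$, with a subinduction on the height of the subtree at $v$.
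\begin{enumerate}
\item If $v$ is a bud, its companion has the same sequent and fewer modal edges below it.
\item If $v$ is the conclusion of a focused modal rule, the same rule yields $v^\circ$ from one of the sequents~\eqref{e:inv}, and Lemma~\ref{l:local} applies.
\item If $v$ is the conclusion $\Gamma\seq(C\varphi)^\f,\Delta$ of a focused $\CR$, then the premise $\Gamma\seq\varphi,\Delta$ is unfocused and hence derivable. Each $\Gamma\seq K_a\iota,\Delta$ is derivable by the subinduction. Together they give $v^\circ$.
\item If $v$ is the conclusion of an instance with no focused premise, then its sequent is derivable by Lemma~\ref{l:local}. So is $v^\circ$, since $\vdash\chi\to\chi^\circ$.
\item Otherwise every child $u$ of $v$ has the same focus $\chi$ as $v$, and $u^\circ$ is derivable by the subinduction. If the rule is $\un$ or $\f$, then $u^\circ$ and $v^\circ$ differ at most by $\chi$ on the right, which is redundant next to $\chi^\circ$. For any other rule, replacing $\chi^\f$ by $\chi^\circ$ gives another instance of that rule, and Lemma~\ref{l:local} applies. For $\mathsf{S5}_a$ this uses that $(K_aC\varphi)^\circ$ again begins with $K_a$.
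\end{enumerate}

By the claim, each $\Gamma_i\seq\varphi\wedge E\iota,\Delta_i$ is derivable. As also $\vdash C\varphi\to\varphi\wedge E\iota$, we obtain $\vdash\iota\to\varphi\wedge E\iota$. Now $\mathsf{Ind}$ gives $\vdash\iota\to C\iota$ and $\mathsf{Mon}$ gives $\vdash C\iota\to C\varphi$. Thus $\vdash\iota\to C\varphi$, and with $\mathsf{Fix}$ it follows that $\vdash\chi^\circ\to\chi$ for each focus $\chi$ in $N$. The claim for the root now shows that the root sequent is derivable.
\end{proof}

\subsection{Completeness}

Fix a finite closed set $\Phi$. In this subsection all sequents, including those in rule instances, are $\Phi$-sequents. Since $\Phi$ is closed, the only rule whose upward application is thereby restricted is $\mathsf{cut}$.

\subsubsection{Eliminating sequents}

A sequent $\tau$ \emph{extends} $\sigma$ if $\Gamma_\sigma\subseteq\Gamma_\tau$ and $\Delta_\sigma\subseteq\Delta_\tau$ as sets of annotated formulae. An extension of a focused sequent therefore has the same focus.

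\begin{definition}
A rule instance is \emph{expanding} if each of its premises properly extends its conclusion. In particular, axioms are expanding. A sequent is \emph{saturated} if it is not the conclusion of an expanding instance.
\end{definition}

Write $X_a$ for the set of unfocused formulae of the form $K_a\psi$ in $X$. If $\sigma=(\Gamma\seq\Delta)$ and $(K_a\varphi)^x\in\Delta$, then the modal rule of $\cP$ has an instance with conclusion $\sigma$ and premise
\[
\sigma[a,\varphi^x]:=
\begin{cases}
\{\psi\mid K_a\psi\in\Gamma\}\seq\varphi^x & \text{for $\ICK$ and $\ICKT$},\\
\Gamma_a\seq\varphi^x & \text{for $\ICKfour$},\\
\Gamma_a\seq\varphi^x,\Delta_a & \text{for $\ICKfive$}.
\end{cases}
\]

\begin{definition}
To each focused sequent $\sigma$ we assign a \emph{standard instance} with conclusion $\sigma$.
\begin{enumerate}
\item If $\sigma$ is not saturated, choose any expanding instance.
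\item If $\sigma$ is saturated with focus $C\varphi$, take the focused instance of $\CR$.
\item If $\sigma$ is saturated with focus $K_aC\varphi$, take the modal instance with premise $\sigma[a,(C\varphi)^\f]$.
\end{enumerate}
We write $\sigma\leadsto\tau$ if $\sigma$ is focused and $\tau$ is a premise of its standard instance.
\end{definition}

The \emph{elimination procedure} starts with the set $S$ of all sequents. In each round it performs one of the following operations, and it stops when neither deletes anything.
\begin{enumerate}
\item[(E1)] Delete a sequent $\sigma\in S$ which is the conclusion of an instance with no premise in $S$. Record that instance as $g(\sigma)$.
\item[(E2)] Delete simultaneously all focused $\sigma\in S$ from which no $\leadsto$-path inside $S$ reaches an unfocused sequent. For each of them, record its standard instance as $g(\sigma)$.
\end{enumerate}
The sequents left at the end are the \emph{survivors}. As neither operation applies to them, we have:
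\begin{enumerate}
\item[(S1)] Every instance whose conclusion survives has a surviving premise.
\item[(S2)] From every focused survivor, some $\leadsto$-path of survivors reaches an unfocused sequent.
\end{enumerate}

\begin{proposition}\label{p:deleted}
Every deleted sequent has a uniform cyclic proof consisting of $\Phi$-sequents.
\end{proposition}
\begin{proof}
If $\sigma$ is deleted by (E1), the premises of $g(\sigma)$ were deleted in earlier rounds. If $\sigma$ is deleted by (E2), any premise still in $S$ is focused and cannot reach an unfocused sequent inside $S$, so it is deleted in the same round.

Starting from a deleted sequent we may thus apply $g$ repeatedly, ending each branch at an axiom or at the first repetition of a sequent. The resulting tree is finite. Consider the path between the two occurrences of a repeated sequent. The round of deletion never increases along it and so is constant. Hence all its sequents were deleted by (E2), which means that they are focused and that the path follows standard instances. These instances are not all expanding, since the path returns to its first sequent. So the focus changes along the path. As it also returns, it changes at some point from $C\varphi$ to $K_aC\varphi$, and this step is a focused $\CR$.
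\end{proof}

\subsubsection{The countermodel}

A \emph{completion} of a sequent is a saturated survivor extending it. Every survivor has a completion, because by (S1) a maximal surviving extension is saturated.

\begin{lemma}\label{l:sat}
Let $\Gamma\seq\Delta$ be saturated.
\begin{enumerate}
\item $\bot\notin\Gamma$ and $\Gamma\cap\Delta=\emptyset$.
\item $\Gamma$ contains both conjuncts of each of its conjunctions and some disjunct of each of its disjunctions. The dual holds for $\Delta$.
\item If $\varphi\to\psi\in\Gamma$, then $\varphi\in\Delta$ or $\psi\in\Gamma$.
\item If $C\varphi\in\Gamma$, then $\varphi\in\Gamma$ and $K_aC\varphi\in\Gamma$ for all $a$.
\item If $\HP\ne\ICK$ and $K_a\varphi\in\Gamma$, then $\varphi\in\Gamma$.
\item If $\HP=\ICKfive$ and $K_a\varphi\in\Phi\setminus\Gamma$, then $K_a\varphi\in\Delta$ and $\neg K_a\varphi\in\Gamma$.
\end{enumerate}
\end{lemma}
\begin{proof}
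Item 1 holds since axioms are expanding. For Items 2--5, apply the corresponding rule and keep the principal formula. All premises then extend $\Gamma\seq\Delta$, so by saturation one of them equals it. For Item 6, the same argument with $\mathsf{cut}$ gives $\Phi\subseteq\Gamma\cup\Delta$, and with $\mathsf{K}_a{\to}$ it shows that $\neg K_a\varphi\in\Delta$ would imply $K_a\varphi\in\Gamma$.
\end{proof}

\begin{definition}
Suppose that some sequent survives. The worlds of $\M_\Phi$ are the left sides of the saturated survivors, ordered by inclusion. The valuation $V(w)$ is the set of atoms in $w$, and
\[
w\mathrel{R_a}v\quad\text{iff}\quad
\begin{cases}
\{\psi\mid K_a\psi\in w\}\subseteq v & \text{for $\ICK$ and $\ICKT$},\\
w_a\subseteq v_a & \text{for $\ICKfour$},\\
w_a=v_a & \text{for $\ICKfive$}.
\end{cases}
\]
\end{definition}

\begin{lemma}\label{l:model}
$\M_\Phi$ is a $\HP$-model with at most $2^{|\Phi|}$ worlds. Moreover:
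\begin{enumerate}
\item If $K_a\varphi\in w$ and $w\mathrel{R_a}v$, then $\varphi\in v$.
\item If $\sigma$ is a saturated survivor, $(K_a\varphi)^x\in\Delta_\sigma$ and $\tau$ is a completion of $\sigma[a,\varphi^x]$, then $\Gamma_\sigma\mathrel{R_a}\Gamma_\tau$.
\end{enumerate}
\end{lemma}
\begin{proof}
Reflexivity for $\ICKT$ is Lemma~\ref{l:sat}(5). The other conditions on a $\HP$-model are immediate, except for triangle confluence over S5. For this it suffices to show that $w\subseteq v$ implies $w_a=v_a$. If $K_a\varphi\in v\setminus w$, then $\neg K_a\varphi\in w\subseteq v$ by Lemma~\ref{l:sat}(6). But by Lemma~\ref{l:sat}(1,3) no world contains both a formula and its negation.

Item 1 follows from the definition of $R_a$, with Lemma~\ref{l:sat}(5) over S4 and S5. Item 2 is immediate, except for the inclusion $(\Gamma_\tau)_a\subseteq(\Gamma_\sigma)_a$ over S5. If $K_a\psi\in\Phi\setminus\Gamma_\sigma$, then $K_a\psi\in(\Delta_\sigma)_a\subseteq\Delta_\tau$ by Lemma~\ref{l:sat}(6), and so $K_a\psi\notin\Gamma_\tau$.
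\end{proof}

\begin{lemma}[Truth Lemma]\label{l:truth}
Let $\sigma=(\Gamma\seq\Delta)$ be a saturated survivor. In $\M_\Phi$, if $\theta\in\Gamma$ then $\Gamma\models\theta$, and if $\theta\in\Delta$ then $\Gamma\not\models\theta$.
\end{lemma}
\begin{proof}
We use induction on $\theta$, for all $\sigma$ at once. Lemma~\ref{l:sat}(1,2) handles atoms, $\bot$, $\wedge$ and $\vee$.
\smallskip

\noindent\textsc{Case for $\varphi\to\psi$.} If $\varphi\to\psi\in\Gamma$, it belongs to every world $v\supseteq\Gamma$. Lemma~\ref{l:sat}(3) and the induction hypothesis, applied to a saturated survivor with left side $v$, give $v\not\models\varphi$ or $v\models\psi$. If $\varphi\to\psi\in\Delta$, then $\Gamma,\varphi\seq\psi$ survives by (S1). A completion of it provides a world above $\Gamma$ at which $\varphi$ holds and $\psi$ fails.
\smallskip

\noindent\textsc{Case for $K_a\varphi$.} If $K_a\varphi\in\Gamma$, use Lemma~\ref{l:model}(1) and the induction hypothesis. If $K_a\varphi\in\Delta$, then $\sigma[a,\varphi]$ survives by (S1). By Lemma~\ref{l:model}(2), a completion of it provides an $R_a$-successor of $\Gamma$ at which $\varphi$ fails.
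\smallskip

\noindent\textsc{Case for $C\varphi$.} If $C\varphi\in\Gamma$, then by Lemmas~\ref{l:sat}(4) and~\ref{l:model}(1) every world in $R^*(\Gamma)$ contains $C\varphi$ and $\varphi$. Hence $\Gamma\models C\varphi$.

Let $C\varphi\in\Delta$. Applying (S1) to the rule $\un$, if $\sigma$ is focused, and then to the rule $\f$, we find a survivor $\sigma_0$ with left side $\Gamma$ and focus $C\varphi$. By (S2) there are survivors $\sigma_0\leadsto\dots\leadsto\sigma_n$ with $\sigma_n$ unfocused. For $i<n$ the focus of $\sigma_i$ is $C\varphi$ or some $K_aC\varphi$. We show by downward induction on $i<n$ that
\begin{equation}\label{e:path}
\text{$\sigma_i$ has a completion $\tau$ such that the focus of $\sigma_i$ fails at $\Gamma_\tau$.}
\end{equation}
If $\sigma_i$ is not saturated, then $\sigma_{i+1}$ extends it and has the same focus, so the completion obtained for $\sigma_{i+1}$ will do. If $\sigma_i$ is saturated, we may take $\tau=\sigma_i$, for the following reasons.
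\begin{itemize}
\item Suppose the focus is $K_aC\varphi$. Then $\sigma_{i+1}=\sigma_i[a,(C\varphi)^\f]$. By~\eqref{e:path} for $i+1$ and Lemma~\ref{l:model}(2), $C\varphi$ fails at an $R_a$-successor of $\Gamma_{\sigma_i}$.
\item Suppose the focus is $C\varphi$. Then $\sigma_{i+1}$ has the same left side, and it has $\varphi$ on the right or some $K_aC\varphi$ in focus. By the induction hypothesis for $\varphi$, or by~\eqref{e:path} for $i+1$, that formula fails at the left side $v$ of some completion of $\sigma_{i+1}$. In both cases $v\not\models C\varphi$. Since $\Gamma_{\sigma_i}\subseteq v$, Lemma~\ref{l:mono} gives $\Gamma_{\sigma_i}\not\models C\varphi$.
\end{itemize}
For $i=0$, \eqref{e:path} says that $C\varphi$ fails at a world above $\Gamma$. By Lemma~\ref{l:mono} it fails at $\Gamma$.
\end{proof}

\begin{theorem}[Soundness and completeness]\label{t:main}
Let $\HP\in\{\ICK,\ICKT,\ICKfour,\ICKfive\}$, let $\Phi$ be finite and closed, and let $\sigma$ be a $\Phi$-sequent. The following are equivalent.
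\begin{enumerate}
\item $\sigma$ is $\HP$-valid.
\item $\sigma$ is true throughout every $\HP$-model with at most $2^{|\Phi|}$ worlds.
\item $\sigma$ is deleted by the elimination procedure.
\item $\sigma$ has a uniform cyclic proof in $\cP$ consisting of $\Phi$-sequents.
\item $\sigma$ has a cyclic proof in $\cP$, with no restriction on its sequents.
\item $\sigma$ is derivable in $\HP$.
\end{enumerate}
\end{theorem}
\begin{proof}
The implications $1\Rightarrow2$ and $4\Rightarrow5$ are trivial. The implications $3\Rightarrow4$, $5\Rightarrow6$ and $6\Rightarrow1$ are Proposition~\ref{p:deleted}, Proposition~\ref{p:translation} and Lemma~\ref{l:hsound}. For $2\Rightarrow3$, suppose that $\sigma$ survives. By (S1) for the rule $\un$, it still survives when its focus, if any, is made unfocused. Let $\tau$ be a completion of the resulting sequent. By Lemma~\ref{l:truth}, $\sigma$ fails at the world $\Gamma_\tau$ of $\M_\Phi$, so 2 fails by Lemma~\ref{l:model}.
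\end{proof}

Taking for $\Phi$ the closure of the formulae of $\sigma$ gives analytic completeness: the proofs are cut-free in the first three calculi, and in $\mathrm{cICKS5}$ their cut formulae lie in the closure. Taking $\sigma=({\seq}\,\varphi)$ gives completeness of the four axiomatizations and the finite model property.

\section{Automated Proof-Search}\label{s:search}

We now bound the running time of the elimination procedure, which finishes the proof of the main theorem. Afterwards we turn to lower bounds.

\subsection{Exponential upper bound}

\begin{theorem}\label{t:time}
For each of the four logics and fixed $\A$, validity and $\cP$-provability of a sequent $\sigma$ of length $\ell$ are decidable in time $2^{O(\ell)}$. Within the same time one can compute either a countermodel or a table $g$ whose unfolding up to first repetitions is a uniform analytic cyclic proof of $\sigma$.
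\end{theorem}
\begin{proof}
Let $\Phi$ be the closure of the formulae of $\sigma$ and $n=|\Phi|=O(\ell)$. There are at most $(n+1)4^n$ $\Phi$-sequents. A rule instance is determined by its rule, its distinguished annotated formula and at most four context sets, so all instances can be listed in time $2^{O(\ell)}$. Each round deletes a sequent and requires only a scan of this list or a reachability computation in the graph of $\leadsto$. Thus the survivors, the table $g$ and, if $\sigma$ survives, the model $\M_\Phi$ are computed in time $2^{O(\ell)}$. The output is correct by the proofs of Proposition~\ref{p:deleted} and Theorem~\ref{t:main}.
\end{proof}

The bound concerns the table, and the unfolded tree may be larger. In this respect $g$ plays the role of the winning strategy computed in~\cite{Z}. Indeed, if $g$ is unfolded without stopping, the round of deletion is eventually constant on every infinite branch. By the proof of Proposition~\ref{p:deleted}, such a branch is eventually always focused and passes through a focused $\CR$ infinitely often. So $g$ also supplies the non-wellfounded proofs and the memoryless winning strategies for Prover considered in~\cite{Z}.

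\subsection{Translations and lower bounds}

Call a $\HP$-model \emph{classical} if its order is the identity, and call a formula \emph{classically $\HP$-valid} if it is true throughout all such models. Define
\[
e(\varphi):=\Bigl(C\bigwedge\{\psi\vee\neg\psi\mid\psi\text{ a subformula of }\varphi\}\Bigr)\to\varphi ,
\]
and let $t(\varphi)$ result from $\varphi$ by inserting $\neg\neg$ after every $K_a$ and $C$. Both $e(\varphi)$ and $\neg\neg t(\varphi)$ are equivalent to $\varphi$ in classical models. Neither translation is ours. Assuming excluded middle for subformulae is a familiar device, and as far as we recall it underlies the lower bound over all frames in~\cite{SFJ}. We only observe that it is insensitive to frame conditions. The second translation is Zenger's variant of Kuroda's. We do not need it for the lower bound, but include a condensed form of his argument.

\begin{proposition}\label{p:embed}
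Let $\varphi$ be a formula.
\begin{enumerate}
\item For each of the four logics, $\varphi$ is classically $\HP$-valid iff $e(\varphi)$ is $\HP$-valid.
\item For $\HP=\ICKfive$, $\varphi$ is classically $\HP$-valid iff $\neg\neg t(\varphi)$ is $\HP$-valid.
\end{enumerate}
\end{proposition}
\begin{proof}
The directions from right to left hold because classical $\HP$-models are $\HP$-models. Let $\varphi$ be classically $\HP$-valid.

1. Suppose the antecedent of $e(\varphi)$ holds at a world $w$ of a $\HP$-model. Let $u\in R^*(w)$ and let $\psi\to\chi$ be a subformula of $\varphi$. From $u\models\psi\vee\neg\psi$ and Lemma~\ref{l:mono} we see that $u\models\psi\to\chi$ iff $u\not\models\psi$ or $u\models\chi$. The set $R^*(w)$ is closed under every $R_a$. So, by induction, replacing $\le$ by the identity does not change the truth of any subformula of $\varphi$ on $R^*(w)$. Hence $w\models\varphi$.

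2. By Theorem~\ref{t:main} it suffices to consider a finite $\ICKfive$-model $\M$. There $\neg\neg\psi$ holds at a world iff $\psi$ holds at all maximal worlds above it. The restriction $\mathcal N$ of $\M$ to its maximal worlds is classical. Each world is $R_a$-equivalent, for every $a$, to all worlds above it. Hence, for maximal $w$, the maximal worlds above members of $R_a(w)$ are exactly the $R_a$-successors of $w$ in $\mathcal N$. The same holds for $R^*$, as a path can be moved pointwise up to maximal worlds. By induction, $\M,w\models t(\psi)$ iff $\mathcal N,w\models\psi$ for all maximal $w$ and all $\psi$. Thus $\neg\neg t(\varphi)$ is true throughout $\M$.
\end{proof}

Halpern and Moses~\cite{HM} proved that, for at least two agents, validity in classical common knowledge logic is \textsc{ExpTime}-complete over reflexive, over S4 and over S5 frames.\footnote{They interpret $C$ by the transitive closure, which equals $R^*$ on these frames. A primitive $E$ can be removed in polynomial time by naming subformulae with fresh atoms and placing the defining equivalences under $C$.} Since $e$ is computable in polynomial time, Proposition~\ref{p:embed}(1) and Theorem~\ref{t:time} yield the following.

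\begin{corollary}
If $|\A|\ge2$, then the validity problems of $\ICKT$, $\ICKfour$ and $\ICKfive$ are \textsc{ExpTime}-complete.
\end{corollary}

The S5 case is due to Zenger~\cite{Z}, whose reduction starts from the same classical theorem and so also needs two agents. The other two cases are conjectured there.

\section{Conclusion}\label{s:conclusion}

One proof translation and one elimination procedure give soundness and completeness of the axiomatizations and the cyclic calculi, the finite model property and the exponential upper bound for all four logics. The translation relies on the fact that every cycle crosses a modal rule whose premise has, on the right, only side formulae satisfying excluded middle. It would be interesting to know what can replace this fact in extensions with diamonds or with co-implication.

\end{document}
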